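\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\def\R{{\sf R}}
\def\sO{\tilde{O}}

\title{Division-free computation of the matrix adjoint\\ by adding one row at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Vil08} showed that the adjoint of an $n\times n$ matrix over a commutative ring
can be computed by an explicit division-free algorithm in $n^{3.5}(\log n)^{O(1)}$ ring
operations, with classical matrix multiplication. We give a short, self-contained proof
of this result through a different algorithm, which uses at most
$12n^3\lceil\sqrt n\,\rceil$ operations. The matrix is built one row at a time. Each new
row multiplies the reversed characteristic polynomial by a series whose coefficients are
found by baby steps and giant steps, and it changes the giant step matrix by only
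$\lceil\sqrt n\,\rceil$ outer products. The proof consists of three elementary identities
and an operation count. It needs no program differentiation, no elimination of divisions,
no Hankel matrix, and no fast polynomial arithmetic.
\end{abstract}

\section{Introduction} \label{sec:intro}

Let $A$ be an $n\times n$ matrix over a commutative ring $\R$ with unit, and let $A^*$ be
its adjoint, the transposed matrix of cofactors. \citet{Kal92} computes $\det A$ without
divisions in $\sO(n^{3.5})$ operations. By the theorem of \citet{BaSt83} on partial
derivatives, there is a program of the same cost for $A^*$. The main theorem of
\citet[Sec.\,6]{Vil08} makes this explicit: \emph{an algorithm that is written out in
full, and can be implemented with no automatic transformation, computes $A^*$ in
$\sO(n^{3.5})$ additions, subtractions and multiplications in $\R$, using classical
matrix products.}

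Villard states the theorem for the program that he derives from Kaltofen's by reverse
differentiation. His proof relies on minimum polynomials of Krylov sequences, on inversion
formulas for Hankel matrices, and on the elimination of divisions of \citet{Str73}, started
at a special integer matrix for which the Euclidean algorithm divides only by $\pm1$. The
cost bound further requires the fast polynomial product of \citet{CaKa91} and a lazy
evaluation of truncated series.

We prove the statement in italics by replacing that program with a simpler one, for which
none of these tools is needed. Section~\ref{sec:rows} expresses $\det(I-zA)$ as a product
of $n$ series, one for each row of $A$. The coefficients of each series can be found by
baby steps and giant steps. The obstacle is that each series has its own giant step matrix,
and spending even one matrix product on each would cost about $n^4$ operations. The point of
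the paper, in Section~\ref{sec:giant}, is that two consecutive giant step matrices differ by
$\lceil\sqrt n\,\rceil$ outer products, whose columns are the baby steps already computed.
Section~\ref{sec:adjoint} gives the resulting algorithm and Theorem~\ref{thm:main}: for every
$\R$ and every $A$, singular or not, $12n^3\lceil\sqrt n\,\rceil$ operations suffice. In
particular, the logarithmic factors disappear.

Taken separately, the ingredients are known. The product formula is a form of the
Samuelson recurrence used by \citet{Ber84}; see also \citet{Chi85}. Baby steps and giant
steps for the terms of a Krylov sequence are used by \citet{Ber84} and \citet{Kal92}.
Low-rank updates of matrix powers occur in incremental computation \citep{NEK14} and in
numerical analysis \citep[Sec.\,3]{BKS18}. The passage from the characteristic polynomial
to $A^*$ is the Cayley--Hamilton formula, evaluated by the scheme of \citet{PaSt73}. Our
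contribution is to carry the giant step matrix along the recurrence by such updates, and to
observe that nothing else is required for Villard's bound. Everything we use is proved below.

The elementary division-free algorithms of \citet{Ber84}, \citet{Chi85}, \citet{MaVi97} and
\citet{Bir11} have exponent $4$ with classical products. The algorithm of \citet{PrSa78} is
also elementary and has exponent $3.5$, but it divides by $2,\ldots,n$, so it does not apply
to every ring (see \citealp{Joh20}). One may avoid differentiation by feeding the
characteristic polynomial from Kaltofen's method into the Cayley--Hamilton formula. This
still requires minimum polynomials, the special integer matrix, Strassen's technique, and
fast series arithmetic. Smaller exponents are obtained by \citet{KaVi05}, and recently by
\citet{Vil26}, who reaches $O(n^\omega)$ for any feasible exponent $\omega>2$ of matrix
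multiplication. Both works combine Strassen's technique with block Krylov sequences and
matrix generating polynomials, and deduce the adjoint from the Baur--Strassen theorem.
Division-free determinant algorithms have also been accelerated by \citet{Sei03} and
\citet{Urb10}; the latter reaches exponent $3.03$ through a reduction to matrix
multiplication (see \citealp{PaSo26}). We have not been able to consult these last two
accelerations, and we make no claim of priority for the cost bound itself.

\medskip
\noindent
{\bf Cost model.}
We count additions, subtractions and multiplications in $\R$, the constants $0$ and $1$ being
given. All products of matrices, vectors and polynomials are done by the schoolbook method.
The notation $\sO$ hides powers of $\log n$. We set $M^0=I$ for every square matrix $M$,
and the adjoint of a $1\times1$ matrix is $1$.

\section{The characteristic polynomial, one row at a time} \label{sec:rows}

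Let $e_k\in\R^{n\times1}$ be the $k$th unit vector, and $a_k\in\R^{1\times n}$ the $k$th row
of $A$. Let $A_k\in\R^{n\times n}$ consist of the first $k$ rows of $A$ followed by zero
rows. Thus
$$
A_0=0,\qquad A_k=A_{k-1}+e_ka_k,\qquad A_n=A.
$$
For any $M\in\R^{n\times n}$, the matrix $I-zM$ has the inverse $\sum_{l\ge0}M^lz^l$ over
$\R[[z]]$. We may therefore write
$$
I-zA_k=\Bigl(I-z\,e_ka_k(I-zA_{k-1})^{-1}\Bigr)\,(I-zA_{k-1}).
$$
The first factor agrees with $I$ outside row $k$, so its determinant is its $(k,k)$ entry.
Hence
\begin{equation} \label{eq:det}
\det(I-zA_k)=\Bigl(1-\sum_{l\ge0}\bigl(a_kA_{k-1}^{\,l}e_k\bigr)\,z^{l+1}\Bigr)\det(I-zA_{k-1}).
\end{equation}
The left side is a polynomial of degree at most $n$. It is thus obtained exactly by
computing the right side modulo $z^{n+1}$, which involves only the $n$ scalars
$h_l=a_kA_{k-1}^{\,l}e_k$, $0\le l<n$.

\section{Updating the giant step matrix} \label{sec:giant}

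Let $r=\lceil\sqrt n\,\rceil$. Each index $0\le l<n$ is uniquely written as $l=i+jr$ with
$0\le i,j<r$. For a fixed $k$, put $B=A_{k-1}^{\,r}$ and
\begin{equation} \label{eq:vectors}
v_i=A_{k-1}^{\,i}e_k,\qquad u_i=a_kB^{\,i},\qquad w_i=a_kA_k^{\,i},\qquad 0\le i<r.
\end{equation}
Given $B$, each of these three families costs $r-1$ products of a matrix and a vector. The
baby steps $v_i$ and the giant steps $u_j$ provide the scalars we need, since
$h_{i+jr}=u_jv_i$.

The rows $w_i$ provide the next giant step matrix. Indeed, a telescoping sum and
$A_k-A_{k-1}=e_ka_k$ give
\begin{equation} \label{eq:update}
A_k^{\,r}-A_{k-1}^{\,r}
=\sum_{i=0}^{r-1}A_{k-1}^{\,i}\,(A_k-A_{k-1})\,A_k^{\,r-1-i}
=\sum_{i=0}^{r-1}v_i\,w_{r-1-i}.
\end{equation}
So $B$ is updated in $O(rn^2)$ operations, the same order as the cost of the
vectors~(\ref{eq:vectors}).

\section{The adjoint algorithm over a ring} \label{sec:adjoint}

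\subsection{From the characteristic polynomial to the adjoint}

Write $\det(I-zA)=c_0+c_1z+\cdots+c_nz^n$. Multiplying $(I-zA)^*(I-zA)=\det(I-zA)\,I$ on
the right by the inverse of $I-zA$, we get
$$
(I-zA)^*=(c_0+c_1z+\cdots+c_nz^n)\sum_{l\ge0}A^lz^l .
$$
The entries on the left are signed minors of order $n-1$ of $I-zA$, so the coefficient of
$z^{n-1}$ on that side is $(-1)^{n-1}A^*$. Therefore
\begin{equation} \label{eq:adj}
A^*=\sum_{l=0}^{n-1}q_lA^l,\qquad\text{where } q_l=(-1)^{n-1}c_{n-1-l}.
\end{equation}
After the last row has been added, the giant step matrix is $A^r$. We use it once more to
evaluate~(\ref{eq:adj}), column by column. The complete algorithm is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\multicolumn{2}{l}{Algorithm {\sc RowAdjoint}}\\
{\em Input:} & $A\in\R^{n\times n}$\\
 & $r:=\lceil\sqrt n\,\rceil$; \ $p:=1\in\R[z]$; \ $B:=0\in\R^{n\times n}$\\
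 & For $k=1,\ldots,n$ do\\
{\sc step i}. & \qquad $v_0:=e_k$; \ $u_0:=a_k$; \ $w_0:=a_k$\\
 & \qquad For $i=1,\ldots,r-1$ do \ $v_i:=A_{k-1}v_{i-1}$; \ $u_i:=u_{i-1}B$; \ $w_i:=w_{i-1}A_k$\\
{\sc step ii}. & \qquad For $0\le i,j<r$ with $i+jr<n$ do \ $h_{i+jr}:=u_jv_i$\\
{\sc step iii}. & \qquad $p:=(1-h_0z-\cdots-h_{n-1}z^n)\,p \bmod z^{n+1}$\\
{\sc step iv}. & \qquad $B:=B+\sum_{i=0}^{r-1}v_iw_{r-1-i}$\\
 & For $0\le l<n$ do \ $q_l:=(-1)^{n-1}\cdot(\text{coefficient of $z^{n-1-l}$ in $p$})$\\
 & For $k=1,\ldots,n$ do\\
{\sc step v}. & \qquad $v_0:=e_k$; \ For $i=1,\ldots,r-1$ do \ $v_i:=Av_{i-1}$\\
{\sc step vi}. & \qquad $x_k:=0$; \ For $j=r-1,\ldots,0$ do \
   $x_k:=Bx_k+\sum_{0\le i<r,\ i+jr<n}q_{i+jr}\,v_i$\\
{\em Output:} & The matrix $[x_1,\ldots,x_n]$ and the polynomial $p$.
\end{tabular}
\end{center}

\subsection{Correctness and cost}

We claim that after $k$ passes through the first loop,
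$$
p=\det(I-zA_k)\qquad\text{and}\qquad B=A_k^{\,r}.
$$
This holds for $k=0$ because $A_0=0$. Assume it for $k-1$. Then {\sc step i} computes the
vectors~(\ref{eq:vectors}), and {\sc step ii} computes $h_l=a_kA_{k-1}^{\,l}e_k$ for
$0\le l<n$. The claim for $k$ follows from~(\ref{eq:det}) at {\sc step iii} and
from~(\ref{eq:update}) at {\sc step iv}.

The second loop thus starts with $B=A^r$ and with the coefficients $q_l$ of~(\ref{eq:adj}).
{\sc Step v} gives $v_i=A^ie_k$, and {\sc step vi} is Horner's rule in $B$. It ends with
$$
x_k=\sum_{\substack{0\le i,j<r\\ i+jr<n}}q_{i+jr}\,B^jA^ie_k=\sum_{l=0}^{n-1}q_lA^le_k=A^*e_k,
$$
the $k$th column of the adjoint.

We count the cost in units of $2n^2$ operations. One unit pays for any of the following: a
product of a matrix and a vector; forming an outer product and adding it to a matrix; $n$ dot
products; or adding $n$ scalar multiples of vectors to a vector. It also pays for
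{\sc step iii}, where the new coefficient of $z^l$ takes $2l$ operations, for a total of
$n(n+1)\le2n^2$. For each $k$, the number of units is therefore at most
\begin{center}
\begin{tabular}{c|cccccc|c}
{\sc step} & {\sc i} & {\sc ii} & {\sc iii} & {\sc iv} & {\sc v} & {\sc vi} & total\\ \hline
units & $3(r-1)$ & $1$ & $1$ & $r$ & $r-1$ & $r+1$ & $6r-1$
\end{tabular}
\end{center}
The signs of the $q_l$ take at most $n$ subtractions. Altogether we use at most
$2n^3(6r-1)+n\le12n^3r$ operations.

The matrices $A_k$ are read from $A$. Besides the input and the output, the algorithm stores
only $B$, $O(r)$ vectors and $O(n)$ scalars. It never inverts or tests an element of $\R$,
and its sequence of operations depends only on $n$. We have proved the following.

\begin{thm} \label{thm:main}
Let $\R$ be a commutative ring with unit, $n\ge1$, and $A\in\R^{n\times n}$. Algorithm
{\sc RowAdjoint} computes the adjoint $A^*$ and the polynomial $\det(I-zA)$ with at most
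$12n^3\lceil\sqrt n\,\rceil=O(n^{3.5})$ additions, subtractions and multiplications in $\R$.
It uses no division and no zero test, and stores $O(n^2)$ elements of $\R$.
\end{thm}

\section{Concluding remarks}

The characteristic polynomial of $A$ and $\det A=(-1)^nc_n$ are read from $p$. The same proof
therefore also gives the determinant bound of \citet{Kal92} for classical matrix
multiplication, without logarithmic factors.

Identity~(\ref{eq:update}) is a finite difference counterpart of the formula for the
derivative of $A\mapsto A^r$, which is the dominant step in \citet{Vil08}. There the formula
is applied to matrices of truncated series, and lazy evaluation is needed to contain its cost.
In Algorithm {\sc RowAdjoint} every matrix and vector has its entries in $\R$, and the
variable $z$ occurs in only $n$ products of scalar polynomials. This is why schoolbook
arithmetic is enough. We do not know whether an equally elementary argument can reach the
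bound $O(n^\omega)$ of \citet{Vil26}.

\end{document}
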